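# The Price of Sample Reuse in Linear Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear submodular maximization the objective is $f=\sum_{i=1}^d w_iF_i$, where the $F_i$ are known monotone submodular functions on $n$ elements, the weights are unknown, and marginal gains are observed with noise. Chen and Crawford run the greedy algorithm as $\kappa$ best-arm identification problems that share samples, and they bound its cost in terms of the gaps. We determine how much such sharing can achieve. Suppose that someone who knew the weights could certify the whole greedy sequence with $T$ samples. We show that the worst-case cost of finding that sequence with probability $1-\delta$ is
$$\Theta\Big(T\big(\ln\tfrac1\delta+\min\{\kappa\ln n,\ \sqrt{d\ln n},\ d\}\big)\Big)$$
whenever $n\ge\kappa^3$, $T\ge d^2$, and $d,\kappa$ exceed an absolute constant. Thus the term $d$ in the gap-dependent bound can be lowered to $\sqrt{d\ln n}$, and in general no further.

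## 1 Introduction

A set function $f:2^U\to\mathbb R$ is monotone if the gain $\Delta f(S,a)=f(S\cup\{a\})-f(S)$ is never negative, and submodular if this gain never increases as $S$ grows. For such a function, $\kappa$ greedy steps give a $(1-1/e)$-approximation to the best set of size $\kappa$ (Nemhauser et al., 1978). In applications such as recommendation the gains are noisy, but $f$ is an unknown combination of $d$ known functions (Yue and Guestrin, 2011).

Chen and Crawford (2024) study the sample complexity of this setting. Their algorithm Linear Greedy (LG) selects, in every round, an element whose gain is within $\epsilon/\kappa$ of the best. All rounds involve the same weights, so LG keeps its samples and credits them to later rounds. When every gap exceeds $\epsilon/\kappa$, LG solves the following problem.

**Definition 1 (Greedy Sequence Identification).** Let $F_1,\dots,F_d$ be known monotone submodular functions on $n\ge2$ elements, and let $f=\sum_iw_iF_i$ with $w\ge0$ unknown. Suppose each of the first $\kappa$ greedy steps on $f$ has a unique best element. Using noisy marginal gains, output these $\kappa$ elements in order, with probability at least $1-\delta$.

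Perfect reuse has a natural price $T^*(w)$: the size of the smallest allocation of samples that resolves the comparisons of all rounds at once. This allocation depends on the greedy sequence, which the learner does not know. We show that the cost of not knowing it is governed by
$$\Gamma=\min\{\kappa\ln n,\ \sqrt{d\ln n},\ d\}.$$

Our contributions are the following. (i) We give an algorithm, List, Select and Verify (LSV), that takes $O(T(\ln\frac1\delta+\Gamma))$ samples on every instance with $T^*(w)\le T$, for $T\ge d^2$. Not knowing $T$ adds only an iterated logarithm. (ii) We prove a matching lower bound against all algorithms. For $d\ge\ln n$, one round costs $O(T\ln n)$ samples at constant confidence, so the whole sequence costs as much as $\min\{\kappa,\sqrt{d/\ln n}\}$ rounds. (iii) We show that sampling only current and past rounds, as LG does, can lose an unbounded factor.

The results have two limits. They concern algorithms that get every greedy step right, and the lower bound does not apply to algorithms that promise only the final approximation ratio. Also, LSV settles the number of samples but does not run in polynomial time.

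### 1.1 Related Work

Singla et al. (2016) analyze noisy greedy selection without linear structure, and Tajdini et al. (2024) prove regret lower bounds against a greedy benchmark in the unstructured setting. Regret under linear structure is studied by Yue and Guestrin (2011) and Takemori et al. (2020).

For one round, $T^*$ is the usual complexity of linear best-arm identification (Soare et al., 2014; Fiez et al., 2019). It is attained as $\delta\to0$ (Degenne et al., 2020; Jedra and Proutiere, 2020), but that limit does not determine the term $T\Gamma$. The non-asymptotic bounds of Fiez et al. (2019) and Katz-Samuels et al. (2020) carry a factor $\ln(1/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest gap. Running the former in each round gives a bound of about $\kappa T^*\ln(n/\delta)\ln(1/\Delta_{\min})$. Our bound has no such factor, even for $\kappa=1$. Maiti et al. (2026) study $\varepsilon$-best-arm identification for a single selection.

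The closest lower bounds are those of Chen et al. (2017) and Simchowitz et al. (2017). They show, for independent arms, that the asymptotic complexity can be unattainable at moderate confidence. In the former the loss is the logarithm of the number of answers, which here would be $\kappa\ln n$. We are not aware of earlier bounds of order $\sqrt{d\ln n}$ on this loss.

Several ideas are borrowed:

- Buying a general-purpose solution first and paying for exceptions later is familiar from online set cover (Alon et al., 2009).
- Our selection step is related to halving with certificates (Hegedüs, 1995) and to exploration by optimisation (Lattimore and Szepesvári, 2020).
- The hard instance uses history-dependent addresses as in scrypt (Percival, 2009), and random binning as in wiretap coding (Wyner, 1975).
- Adding a strictly submodular function to enforce submodularity is standard (Narasimhan and Bilmes, 2005).

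## 2 Preliminaries

Write $F=(F_1,\dots,F_d)$ and $x_{S,a}=F(S\cup\{a\})-F(S)$. These vectors are the *arms*, and $\mathcal X$ is the set of all of them. A sample of $x$ returns $x^\top w$ plus independent, mean-zero, $R$-sub-Gaussian noise. We write $\|u\|_A^2=u^\top Au$.

For a sequence $\sigma$ of $\kappa$ distinct elements, let $S_l=\{\sigma_1,\dots,\sigma_{l-1}\}$. The *comparisons* of $\sigma$ are
$$Y(\sigma)=\{x_{S_l,\sigma_l}-x_{S_l,a}:\ l\le\kappa,\ a\notin S_{l+1}\},\qquad |Y(\sigma)|\le n^2 .$$
The cones $\mathcal K(\sigma)=\{w\in\mathbb R^d: y^\top w>0\text{ for all }y\in Y(\sigma)\}$ are pairwise disjoint. If $w\in\mathcal K(\sigma)$, we call $w$ *strict*, $\sigma$ its greedy sequence, and the numbers $y^\top w$ its gaps.

For $\sigma\ne\sigma'$ first differing in round $l$, let $y(\sigma,\sigma')=x_{S_l,\sigma_l}-x_{S_l,\sigma'_l}$. Then $y(\sigma,\sigma')\in Y(\sigma)$ and $y(\sigma',\sigma)=-y(\sigma,\sigma')$.

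### 2.1 The linear bandit setting

A *design* is a vector $\nu\in\mathbb R_{\ge0}^{\mathcal X}$, and its size is $|\nu|=\sum_x\nu_x$. For $y\neq0$ put
$$A(\nu)=R^{-2}\sum_x\nu_xxx^\top,\qquad J(y,\nu)=\inf\{\|u\|^2_{A(\nu)}:y^\top u=1\}.$$
So $J(y,\nu)=1/(y^\top A(\nu)^+y)$ if $y$ is in the range of $A(\nu)$, and $J(y,\nu)=0$ otherwise. As an infimum of linear functions, $J$ is concave and upper semicontinuous in $\nu$.

**Definition 2.** A design $\nu$ is a *certificate* for $w\in\mathcal K(\sigma)$ if
$$|y^\top u|\le (y^\top w)\,\|u\|_{A(\nu)}\qquad\text{for all }y\in Y(\sigma),\ u\in\mathbb R^d. \tag{1}$$
Equivalently, $(y^\top w)^2J(y,\nu)\ge1$ for all $y\in Y(\sigma)$. Let $T^*(w)$ be the least size of a certificate, and let $\mathcal W_T(\sigma)=\{w\in\mathcal K(\sigma):T^*(w)\le T\}$.

Under Gaussian noise, an algorithm that errs with probability at most $\delta$ on every $w'\in\mathbb R^d$ needs $2T^*(w)\ln\frac1{2.4\delta}$ samples in expectation at $w$. This is the standard change of measure: apply Lemma 11(e) to every $w'$ with $y^\top w'<0$ for some $y\in Y(\sigma)$.

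### 2.2 Concentration properties of the estimate

To *sample a design* $\nu$, take a basic optimal solution of $\min\{|\nu'|:A(\nu')=A(\nu),\ \nu'\ge0\}$. It has at most $d^2$ nonzero entries. Round them up, draw these samples, and compute a least-squares estimate $\hat w$. This uses at most $|\nu|+d^2$ samples.

The error $y^\top(\hat w-w)$ is linear in the noise whenever $J(y,\nu)>0$. It is then mean-zero and sub-Gaussian with variance proxy $1/J(y,\nu)$.

A *vote* with design $\nu$ samples $200^2\nu$ and sets $V(y)=\operatorname{clip}\big(y^\top\hat w\sqrt{J(y,\nu)}\big)$, where clip truncates to $[-1,1]$. Let
$$\psi(y,w,\nu)=\min\{1,\ (y^\top w)^2J(y,\nu)\}.$$

**Lemma 1.** A vote satisfies $V(-y)=-V(y)$. If $y^\top w\ge0$, then $\mathbb EV(y)\ge\psi(y,w,\nu)-\frac1{200}$. If $y^\top w\le0$, then $\mathbb EV(y)\le\frac1{200}$.

*Proof.* The argument of clip has mean $y^\top w\sqrt{J(y,\nu)}$ and standard deviation at most $1/200$. The function clip is odd and 1-Lipschitz, and $\operatorname{clip}(t)\ge\min\{1,t^2\}$ for $t\ge0$. ∎

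## 3 The List, Select and Verify Algorithm

In this section and Appendix A we assume that $\mathcal X$ spans $\mathbb R^d$. Otherwise we work in its span, since only the projection of $w$ matters. Let $\pi$ be the Kiefer–Wolfowitz design of Lemma 11(a), and let $\Lambda=4\ln(40n^2)$.

**Algorithm overview.** LSV works in epochs, each with a guess $T$ for $T^*(w)$. An epoch first samples $\pi$. These samples are too few to decide the greedy sequence, but they confine it to a list of $e^{O(\Gamma)}$ candidates. Next, $O(\Gamma)$ votes select one candidate. Finally the candidate is checked by a test that is sound even when the guess is wrong.

> **Algorithm 1: LSV.** Input: $\delta\in(0,1/4]$ and $T_0\ge d^2$.
> For $j=1,2,\dots$, set $T=2^{j-1}T_0$ and $\delta'=\delta/(2j^2)$, and do the following.
> 1. If $\Gamma=d$, run the test of Section A.1. Return its sequence if it accepts, and otherwise start the next epoch.
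> 2. **List.** If $\Gamma=\kappa\ln n$, let $\mathcal L$ contain all sequences. Otherwise sample $\nu_0=\Gamma T\pi$, and let $\mathcal L$ contain each $\sigma$ whose cone has probability at least $\frac14e^{-20\Lambda d/\Gamma}$ under $N(\hat w,A(\nu_0)^{-1})$.
> 3. Delete every $\sigma$ with $\mathcal W_T(\sigma)=\emptyset$. If none remains, start the next epoch.
> 4. **Select** one $\sigma\in\mathcal L$ as in Section A.3.
> 5. **Verify** $\sigma$ as in Section A.4, and return it if the test accepts.

**Technical challenges.** The list must be built without knowing the certificate. We bound its length by the information that the certificate would have added to the first batch.

The selection step must make constant progress with every $O(T)$ samples. A candidate's own certificate is only guaranteed to test that candidate, and testing candidates one by one is far too slow. The way out is a property of greedy sequences (Lemma 4): among any three weight vectors that do not all share a sequence, the certificate of one separates the other two.

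**Theoretical Guarantees.** The proof of the following result is in Appendix A.

**Theorem 1.** *LSV has the following properties.*

1. *For every $w\in\mathbb R^d$, it returns a sequence $\sigma$ with $w\notin\mathcal K(\sigma)$ with probability at most $\delta$.*
2. *If $w$ is strict and $T=\max\{T^*(w),T_0\}$, its expected number of samples is*
$$O\Big(T\big(\ln\tfrac1\delta+\Gamma+\ln\ln(4T/T_0)\big)\Big).$$

The proof uses neither submodularity nor the signs of the weights. It therefore also covers best-arm identification in an arbitrary linear bandit, which is the case $\kappa=1$.

## 4 A Matching Lower Bound

**Instance overview.** The weights hold a table with $r$ rows, called stages, and $50r$ blocks in each row. A block stores a random word of about $\ln n$ bits, so $d\approx r^2\ln n$. The greedy algorithm reads one block per stage, and the words read so far determine the next address.

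A single marginal gain can measure one block of every stage at once. Someone who knows the route can therefore certify all stages for the price of one. A learner must either follow the route stage by stage or read a constant fraction of the table, and both cost about $rT\ln n$.

**Technical challenges.** Two shortcuts have to be closed. If the next address depended only on the current block, routes would merge, and the learner could explore many in parallel and splice them. We make the address a random function of the entire history.

An address also has only $\log_2(50r)$ bits, so the learner might hope to find it without decoding the word. However, the level sets of its posterior are quadratic threshold sets. These are so few that one address map behaves randomly on all of them.

**Theoretical Guarantees.** The proof of the following result is in Appendix B.

**Theorem 2.** *There are absolute constants $c,C_0>0$ such that the following holds. Let $d,\kappa\ge C_0$, $n\ge\kappa^3$ and $T\ge d^2$. There are monotone submodular $F_1,\dots,F_d$ on $n$ elements and a finite set $\mathcal V\subset\mathbb R^d_{\ge0}$ with two properties.*

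1. *Every $w\in\mathcal V$ is strict, with all gaps at least $2R/\sqrt T$. It has a certificate of size at most $T$ that uses only marginal gains at prefixes of its own greedy sequence.*
2. *Let the noise be $N(0,R^2)$ and let $\delta\le1/4$. Suppose an algorithm returns the greedy sequence of each $w\in\mathcal V$ with probability at least $1-\delta$. Then, for uniformly random $w\in\mathcal V$, it takes at least $cT(\ln\frac1\delta+\Gamma)$ samples in expectation.*

The algorithm may know $F$ and $\mathcal V$, query any marginal gain, and compute without limit. The bound also applies to algorithms that make $\epsilon/\kappa$-approximate greedy steps with $\epsilon/\kappa<2R/\sqrt T$, because such steps are exact on these instances. Theorem 1 with $T_0=T$ matches it up to a constant factor.

## 5 Comparison with Linear Greedy

Suppose all gaps exceed $\epsilon/\kappa$. In round $l$, Theorem 1 of Chen and Crawford allows the sample count of each arm $x$ to rise to
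$$4R^2H^{(l)}_x\big(2\ln\tfrac1\delta+d\ln M^{(l)}\big)+1,\qquad M^{(l)}\ge2 .$$
Let $y=\sum_xc_xx$ be their minimum-$\ell_1$ representation of a comparison in that round. Their definition gives $H^{(l)}_x\ge|c_x|\,\|c\|_1/(y^\top w)^2$. (We read their $\rho$ as $\|c\|_1^2$, as their proof requires.)

By Cauchy–Schwarz, $(y^\top u)^2\le\|c\|_1\sum_x|c_x|(x^\top u)^2$. Hence $\nu_x=R^2\max_lH_x^{(l)}$ is a certificate, and their total allowance is $\Omega(T^*(w)(\ln\frac1\delta+d))$. Our Theorem 1 replaces this particular certificate by the best one, and $d$ by $\Gamma$. The first change alone can matter arbitrarily much.

**Proposition 3.** *Let the noise be $N(0,R^2)$. For each $\gamma\in(0,\frac12]$ there is an instance with $n=3$, $d=\kappa=2$ and $T^*(w)=O(R^2)$ with the following property. Every algorithm for Definition 1 that fixes its first element after sampling only singletons needs $\frac{R^2}{2\gamma^2}\ln\frac1{2.4\delta}$ samples in expectation.*

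*Proof.* On $\{a,b,c\}$ let $g(S)=2|S|(7-|S|)+\mathbf 1[S\cap\{a,b\}\ne\emptyset]$. Let
$$G(\{a\})=\gamma,\quad G(\{b\})=-\gamma,\quad G(\{a,c\})=1,\quad G(\{b,c\})=-1,$$
and $G=0$ elsewhere. Both coordinates of $F=(g+G,\,g-G)$ are monotone submodular by Lemma 10. The weights $w=(1,0)$ and $w'=(0,1)$ have greedy sequences $(a,c)$ and $(b,c)$.

At $w$, each normalized comparison $y/(y^\top w)$ has norm at most $\sqrt2$. The arms $x_{\emptyset,c}=(12,12)$ and $x_{\{a\},c}=(9-\gamma,7+\gamma)$ have bounded entries, and their determinant is at least 12 in absolute value. So $T^*(w)=O(R^2)$.

Singleton means under $w$ and $w'$ differ by at most $2\gamma$. Apply Lemma 11(e) at the time the first element is fixed. ∎

# Appendix

## A Appendix for Section 3

Fix an epoch with parameters $T\ge d^2$ and $\delta'$. Call it *adequate* if $w$ is strict and $T^*(w)\le T$. In that case let $\sigma^*$ be the greedy sequence, let $\nu^*$ be a smallest certificate, and put $B=A(\nu^*)$. Lemma 11(a) gives, for every $m>0$,
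$$\operatorname{tr}\big(B\,A(mT\pi)^{-1}\big)\le d/m. \tag{2}$$
Below, $C$ is a sufficiently large absolute constant.

### A.1 Warm-up: low dimension

Sample $80dT\pi$ to obtain $\hat w$. Reject unless $\hat w$ is strict and has a certificate $\hat\nu$ of size at most $4T$. Let $\sigma$ be the greedy sequence of $\hat w$.

Now sample $K\hat\nu$, with $K=180(d+\ln\frac1{\delta'})$, to obtain a fresh estimate $\tilde w$. Accept $\sigma$ if $y^\top\tilde w\ge\frac13y^\top\hat w$ for all $y\in Y(\sigma)$.

**Lemma 2.** This test uses $O(T(d+\ln\frac1{\delta'}))$ samples. It accepts a $\sigma$ with $w\notin\mathcal K(\sigma)$ with probability at most $\delta'$. In an adequate epoch it accepts $\sigma^*$ with probability at least $0.9$.

*Proof.* The sample count is immediate. Given $\hat w$, the error $y^\top(\tilde w-w)$ has variance proxy at most $(y^\top\hat w)^2/K$. So a comparison with $y^\top w\le0$ passes with probability at most $e^{-K/18}\le\delta'$.

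In an adequate epoch, (2) and Markov's inequality give $\|\hat w-w\|_B\le\frac12$ with probability at least $0.95$. By (1), we then have $\frac12y^\top w\le y^\top\hat w\le\frac32y^\top w$ on $Y(\sigma^*)$. Thus $\sigma=\sigma^*$, and $4\nu^*$ is a certificate for $\hat w$.

Next, $\mathbb E\|\tilde w-w\|^2_{A(\hat\nu)}\le d/K$, so this norm is at most $\frac13$ with probability at least $0.95$. In that case $y^\top\tilde w\ge\frac23y^\top\hat w-\frac13y^\top\hat w$ for all $y\in Y(\sigma^*)$, and the test accepts. ∎

### A.2 The list

**Lemma 3.** The list satisfies $|\mathcal L|\le e^{O(\Gamma)}$. In an adequate epoch it contains $\sigma^*$ with probability at least $0.9$.

*Proof.* Only the case $\Gamma=\sqrt{d\ln n}$ needs an argument. The cones are disjoint, so $|\mathcal L|\le4e^{20\Lambda d/\Gamma}=e^{O(\Gamma)}$.

Change coordinates so that $A(\nu_0)=I$, and let $z=\hat w-w$. Then $v^\top z$ has variance proxy $\|v\|^2$, and $\operatorname{tr}B\le d/\Gamma$ by (2). Define
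$$\Sigma=(I+\Lambda B)^{-1},\qquad P_z=N(w+z,I),\qquad P'_z=N(w+\Sigma z,\Sigma).$$
The algorithm uses $P_z$. We show that $P'_z$ gives large mass to $\mathcal K=\mathcal K(\sigma^*)$ and has small divergence from $P_z$.

Let $y\in Y(\sigma^*)$ and $\bar y=y/(y^\top w)$. By (1), $\bar y\bar y^\top\preceq B\preceq\Sigma^{-1}/\Lambda$. Hence $\bar y^\top\Sigma^2\bar y\le\bar y^\top\Sigma\bar y\le1/\Lambda$.

Draw $z$ and then $w'\sim P'_z$. The variable $\bar y^\top w'$ has mean 1 and variance proxy $2/\Lambda$. A union bound gives $\mathbb E\,P'_z(\mathcal K^c)\le n^2e^{-\Lambda/4}=\frac1{40}$. So $P'_z(\mathcal K)\ge\frac12$ with probability at least $0.95$.

The divergence between the two Gaussians satisfies
$$2\,\mathrm{KL}(P'_z\|P_z)=\|(I-\Sigma)z\|^2-\operatorname{tr}(I-\Sigma)+\ln\det(I+\Lambda B).$$
The first term has mean at most $\operatorname{tr}\big((I-\Sigma)^2\big)\le\operatorname{tr}(I-\Sigma)$, and the last is at most $\Lambda d/\Gamma$. By Markov's inequality, $\mathrm{KL}\le10\Lambda d/\Gamma$ with probability at least $0.95$.

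Data processing gives $\mathrm{KL}\ge P'_z(\mathcal K)\ln\frac1{P_z(\mathcal K)}-\ln2$. On both events, therefore, $P_z(\mathcal K)\ge\frac14e^{-20\Lambda d/\Gamma}$. Step 3 does not delete $\sigma^*$, since $w\in\mathcal W_T(\sigma^*)$. ∎

### A.3 Selection

**Lemma 4 (three points).** Let $w^1,w^2,w^3$ be strict, with certificates $\nu^1,\nu^2,\nu^3$ and with greedy sequences $\sigma^1,\sigma^2,\sigma^3$ that are not all equal. For some ordering $(i,j,k)$ of $\{1,2,3\}$, we have $\sigma^i\ne\sigma^j$ and
$$\psi\big(y(\sigma^i,\sigma^j),w^i,\nu^k\big)\ge\tfrac14 .$$

*Proof.* Consider the first round in which the three sequences do not all agree. Let $x^i$ be the arm chosen by $\sigma^i$ in that round, and let $D_{ij}=(x^i-x^j)^\top w^i\ge0$.

Choose $(i,j)$ to maximize $D_{ij}$. Then $D_{ij}>0$, and $x^i-x^j=y(\sigma^i,\sigma^j)$. Each of $x^k-x^i$ and $x^k-x^j$ is zero or belongs to $Y(\sigma^k)$. By (1), for every $u$,
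$$|(x^i-x^j)^\top u|\le(D_{ki}+D_{kj})\|u\|_{A(\nu^k)}\le2D_{ij}\|u\|_{A(\nu^k)}.$$
Hence $D_{ij}^2\,J(x^i-x^j,\nu^k)\ge\frac14$. ∎

For a distribution $p$ on $\mathcal L$, define the margin that $\sigma$ is promised if it is the true sequence:
$$m_{p,\nu}(\sigma)=\inf_{v\in\mathcal W_T(\sigma)}\ \sum_{\sigma'\ne\sigma}p(\sigma')\,\psi\big(y(\sigma,\sigma'),v,\nu\big).$$

**Lemma 5.** If $\max_\sigma p(\sigma)\le\frac12$, some design of size at most $T$ satisfies $\sum_\sigma p(\sigma)m_{p,\nu}(\sigma)\ge\frac1{32}$.

*Proof.* The sum is the infimum, over tuples $(v_\sigma)\in\prod_\sigma\mathcal W_T(\sigma)$, of
$$\sum_{\sigma\ne\sigma'}p(\sigma)p(\sigma')\,\psi\big(y(\sigma,\sigma'),v_\sigma,\nu\big).$$
Each of these functions is concave and upper semicontinuous in $\nu$. By Lemma 11(d), it suffices to attain $\frac1{32}$ on average against any finitely supported distribution of tuples.

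Draw $\sigma\sim p$ and an independent tuple, and form the pair $(\sigma,v_\sigma)$. Let $(\sigma^i,w^i)$, $i=1,2,3$, be independent copies. Let $\nu^i$ be a smallest certificate of $w^i$, chosen by a fixed rule, and use the design $\nu=\mathbb E\nu^3$. By concavity, the average is at least
$$\mathbb E\big[\mathbf 1[\sigma^1\ne\sigma^2]\,\psi(y(\sigma^1,\sigma^2),w^1,\nu^3)\big].$$
The three sequences coincide with probability $\sum_\sigma p(\sigma)^3\le\frac14$. By Lemma 4 and exchangeability, the expectation is at least $\frac34\cdot\frac16\cdot\frac14=\frac1{32}$. ∎

**The procedure.** Let $M=|\mathcal L|$. If $M=1$, select the only candidate. Otherwise run Hedge for $K=\lceil C\ln M\rceil$ steps, with one expert for each unordered pair of distinct candidates.

At step $t$, let $p_t$ be the law of a uniformly chosen member of a pair drawn from Hedge's distribution. Then $p_t\le\frac12$ everywhere. Take a vote $V_t$ with the design $\nu_t$ from Lemma 5, and set
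$$\phi_t(\sigma)=\sum_{\sigma'\ne\sigma}p_t(\sigma')V_t\big(y(\sigma,\sigma')\big)-m_{p_t,\nu_t}(\sigma)\in[-2,1].$$
The gain of a pair is the average of its two values of $\phi_t$. At the end, select the maximizer of $\Phi=\sum_t\phi_t$.

**Lemma 6.** Selection uses $O(T\ln M)$ samples. If the epoch is adequate and $\sigma^*\in\mathcal L$, it selects $\sigma^*$ with probability at least $0.95$.

*Proof.* Each vote costs $O(T)$ samples. Since $V_t$ is odd, the votes cancel in $\sum_\sigma p_t(\sigma)\phi_t(\sigma)$. This sum is Hedge's own gain, and by Lemma 5 it is at most $-\frac1{32}$. Lemma 11(b) then gives, for every $\sigma\ne\sigma^*$,
$$\tfrac12\big(\Phi(\sigma^*)+\Phi(\sigma)\big)\le-\tfrac K{32}+3\sqrt{K\ln M}\le-\tfrac K{64}.$$

Because $w\in\mathcal W_T(\sigma^*)$, Lemma 1 shows that $\phi_t(\sigma^*)$ has conditional mean at least $-\frac1{200}$. By Lemma 11(c), with probability at least $0.95$,
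$$\Phi(\sigma^*)\ge-\tfrac K{200}-\sqrt{2K\ln20}\ge-\tfrac K{100}.$$
The two inequalities imply $\Phi(\sigma^*)>\Phi(\sigma)$. ∎

### A.4 Verification

We now have a candidate $\sigma$ but do not know its gaps. We claim that for every distribution $p$ on $Y(\sigma)$, some design of size at most $T$ satisfies
$$\sum_yp(y)\,\psi(y,v,\nu)\ge\tfrac12\qquad\text{for all }v\in\mathcal W_T(\sigma). \tag{3}$$

To see this, let $v,v'$ be independent draws from a finitely supported distribution on $\mathcal W_T(\sigma)$, and let $\nu'$ be a smallest certificate of $v'$. For each $y$, the event $y^\top v\ge y^\top v'$ has probability at least $\frac12$, and on it $\psi(y,v,\nu')=1$. By concavity, $\mathbb E\nu'$ attains $\frac12$ on average. Lemma 11(d) gives (3).

Run Hedge on $Y(\sigma)$ for $K=\lceil C\ln(n/\delta')\rceil$ steps. At step $t$, take a vote $V_t$ with the design given by (3) for Hedge's distribution $p_t$, and give $y$ the gain $-V_t(y)$. Accept if $\sum_tV_t(y)\ge K/4$ for every $y\in Y(\sigma)$.

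**Lemma 7.** Verification uses $O(T\ln(n/\delta'))$ samples. If $w\notin\mathcal K(\sigma)$, it accepts with probability at most $\delta'$. If $w\in\mathcal W_T(\sigma)$, it accepts with probability at least $0.95$.

*Proof.* If $y^\top w\le0$, each $V_t(y)$ has conditional mean at most $\frac1{200}$. By Lemma 11(c), this $y$ passes with probability at most $e^{-K/40}\le\delta'$.

Suppose $w\in\mathcal W_T(\sigma)$. By (3) and Lemma 1, $\sum_yp_t(y)V_t(y)$ has conditional mean at least $0.495$. Lemma 11(b) and (c) give, with probability at least $0.95$,
$$\min_y\sum_tV_t(y)\ge0.495K-\sqrt{2K\ln20}-2\sqrt{K\ln n}\ge K/4 .\qquad∎$$

### A.5 Proof of Theorem 1

By Lemmas 2 and 7, the error probability is at most $\sum_j\delta/(2j^2)\le\delta$.

If $\Gamma\ne d$, then $\Gamma\ge\ln n$. So in all cases epoch $j$ costs $O(2^jT_0(\Gamma+\ln\frac j\delta))$ samples.

The first adequate epoch has index $j_0\le2+\log_2(T/T_0)$, where $T=\max\{T^*(w),T_0\}$. By Lemmas 2, 3, 6 and 7, each adequate epoch stops with probability at least $0.8$. Thus epoch $j_0+i$ is reached with probability at most $5^{-i}$. Summing the costs gives $O(T(\Gamma+\ln\frac1\delta+\ln j_0))$. ∎

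## B Appendix for Section 4

### B.1 The instance

Fix a large absolute integer $s$, and then take $C_0$ large in terms of $s$. Set
$$q=\min\{\lfloor n^{1/3}\rfloor,\lfloor e^{d/(1000s)}\rfloor\},\qquad L=\lceil8\ln q\rceil,\qquad Q=q^s,$$
$$r=\min\Big\{\Big\lfloor\frac{\kappa-1}s\Big\rfloor,\Big\lfloor\sqrt{\frac d{100sL}}\Big\rfloor\Big\},\qquad k=sr .$$
Then $q\ge2$, $1\le r\le q$ and $k<\kappa$. Also $L=\Theta(\min\{\ln n,d\})$, so $rL=\Theta(\Gamma)$. Since $s$ is large,
$$Q^{-1/4}+rQ^{-1/8}\le\tfrac1{100}. \tag{4}$$

Take a code $\mathcal C\subset\{\pm1\}^L$ with $q$ words at pairwise distance at least $L/4$. Greedy packing provides one, because a ball of radius $L/4$ holds at most an $e^{-L/8}$ fraction of the cube.

**The table.** A *cell* is a pair $(l,p)\in[k]\times[50r]$, and each cell has $L$ coordinates. There are $D=50sr^2L\le d/2$ coordinates in all. A *table* $\theta\in\{\pm1\}^D$ holds a codeword $\theta_{l,p}$ in each cell.

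Stage $j\in[r]$ consists of rounds $(j-1)s+1,\dots,js$. The *block* $(j,p)$ consists of the $s$ cells with address $p$ in those rounds, so it holds one of the $Q$ values in $\mathcal C^s$.

An *address map* $\alpha$ assigns an address in $[50r]$ to each string in $\bigcup_{j<r}(\mathcal C^s)^j$. It will be fixed in Lemma 8. Along a string of codewords $c_1,c_2,\dots$, every round $l$ of stage $j$ has address $p_l=\alpha(c_1,\dots,c_{(j-1)s})$. The *route* of $\theta$ is defined recursively by $c_l=\theta_{l,p_l}$.

**The elements.** Let $E_l=\{l\}\times\mathcal C$ for $l\le k$, and let $E_{k+1},\dots,E_\kappa$ be further singletons.

Let $k'\le2k$ be the least power of two above $k$. Let $\Psi\in\{\pm1\}^{k'\times k}$ consist of nonconstant columns of a Sylvester–Hadamard matrix, so its columns are orthogonal and each sums to zero. Add a *probe* element for each $(v,i)\in[k']\times[L]$.

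This uses at most $\kappa q+\kappa+2\kappa L\le n$ elements. Add dummy elements to reach $n$.

**The functions.** A *path* is a set $P=\{(1,c_1),\dots,(l,c_l)\}$ with $1\le l\le k$. Define $G:2^U\to\mathbb R^D$ as follows, with all unspecified entries zero.

- For a path $P$ of length $l$, $G(P)$ equals $c_l/L$ in cell $(l,p_l)$.
- For a path of length $k$ together with one probe $(v,i)$, $G$ has entry $\Psi_{vl}$ in coordinate $i$ of cell $(l,p_l)$, for every $l\le k$.
- On all other sets, $G=0$.

Let
$$g(S)=2|S|(2n+1-|S|)+\sum_{l=1}^\kappa(\kappa+1-l)\,\mathbf 1[S\cap E_l\ne\emptyset].$$
The basis functions are $F_{e,\pm}=g\pm G_e$ for $e\in[D]$, padded with zero functions. They are monotone submodular by Lemma 10.

Let $\zeta=R\sqrt{17/T}$ and let $W\ge\zeta$ be large. The set $\mathcal V$ contains, for each table, the weights $w_{e,\pm}=(W\pm\zeta\theta_e)/2\ge0$. The objective is then
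$$f=DWg+\zeta\langle\theta,G\rangle .$$

### B.2 Proof of Theorem 2, part 1

Suppose greedy has followed the route, and then the singletons, before round $l$. Since $|\langle\theta,G(S)\rangle|\le k$, every element of $E_l$ beats every element outside $E_l$ by at least $DW-2k\zeta$.

For $l\le k$, the element $(l,\theta_{l,p_l})$ beats any other $(l,c)$ by
$$\zeta\langle\theta_{l,p_l},\theta_{l,p_l}-c\rangle/L\ge\zeta/2\ge2R/\sqrt T .$$
So for large $W$, the weights are strict, the gaps are as claimed, and greedy follows the route.

For $u\in\mathbb R^d$ write $\bar u_e=u_{e,+}-u_{e,-}$. A comparison $y$ within $E_l$ satisfies $(y^\top u)^2\le4\|\bar u_{l,p_l}\|^2/L$.

In round $k+1$, the arm $x$ of probe $(v,i)$ satisfies $x^\top u=a_0+\sum_l\Psi_{vl}\bar u_{l,p_l,i}$, where $a_0$ does not depend on $(v,i)$. Let $\nu$ spread mass $16R^2/\zeta^2$ uniformly over these arms. Orthogonality gives
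$$\|u\|^2_{A(\nu)}=\frac{16}{\zeta^2}\Big(a_0^2+\frac1L\sum_l\|\bar u_{l,p_l}\|^2\Big).$$
Thus $(y^\top u)^2\le(\zeta/2)^2\|u\|^2_{A(\nu)}$, which proves (1) for all these comparisons at once.

For each remaining comparison $y=x-x'$, add mass $2R^2/(y^\top w)^2$ to both $x$ and $x'$. This ensures (1) for $y$. For large $W$ the added mass is at most $R^2/\zeta^2$, so the certificate has size at most $17R^2/\zeta^2=T$. ∎

### B.3 Choice of the address map

Call a set $\mathcal H$ of blocks *sparse* if it has at most $r$ blocks in each stage. Call $\mathcal D\subseteq\mathcal C^s$ *quadratic* if it is the set where some polynomial of degree at most two in the $sL$ coordinates is positive.

Fix a stage $j$, a history $\omega\in(\mathcal C^s)^{j-1}$, a table $\theta$ and a sparse $\mathcal H$. For $c\in\mathcal C^s$, continue the string $(\omega,c)$ by following $\alpha$ and $\theta$. Let $Z(c)$ be the largest $z\le r-j$ such that the blocks visited in stages $j+1,\dots,j+z$ all lie in $\mathcal H$. It depends on $\theta$ only through the stages after $j$.

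**Lemma 8.** There is an address map such that, for all $j,\omega,\theta$, all sparse $\mathcal H$ and all quadratic $\mathcal D$,
$$\sum_{c\in\mathcal D}Z(c)\le\frac{|\mathcal D|}{25}+Q^{1/4}.$$

*Proof.* Choose the values of $\alpha$ independently and uniformly. The variable $Z(c)$ uses only values of $\alpha$ at extensions of $(\omega,c)$, so these variables are independent for different $c$. Also $\Pr[Z(c)\ge z]\le50^{-z}$, and therefore
$$\mathbb Ee^{Z(c)}\le\frac{1-1/50}{1-e/50}\le e^{1/25}.$$
By Markov's inequality, any one of the claimed inequalities fails with probability at most $\exp(-Q^{1/4})$.

By Lemma 11(f), the number of inequalities is at most
$$r\,Q^r\,(2Q)^{50r^2}\,(Q+1)^{(sL+1)^2}.$$
The logarithm of this number is $O(s^3q^3)$. For large $s$, this is less than $q^{s/4}=Q^{1/4}$ for every $q\ge2$. A union bound finishes the proof. ∎

### B.4 Proof of Theorem 2, part 2

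A query $(S,a)$ *touches* a block if $G(S\cup\{a\})-G(S)$ is nonzero on it. A query touches at most two blocks per stage, and each block contributes at most $2s\zeta$ in absolute value to its mean. Set
$$h=\Big\lfloor\frac{R^2\ln Q}{32s^2\zeta^2}\Big\rfloor=\Theta(TL),\qquad N=\lfloor hr/2\rfloor .$$

Let $\theta$ be uniform, and consider a deterministic algorithm that makes exactly $N$ queries. Call a block *heavy* once it has been touched $h$ times. There are at most $2N\le hr$ touches per stage, so the heavy blocks always form a sparse set.

Let $\beta_j$ be the block on the route in stage $j$. Let $t_j$ be the time of its $2h$-th touch, or $N$ if there is none. Let $Z_j$ be the largest $z\le r-j$ such that $\beta_{j+1},\dots,\beta_{j+z}$ are all heavy at time $t_j$.

**Lemma 9.** For each $j$, $\mathbb EZ_j\le\frac1{20}$. Moreover, the probability that $t_j=N$ and the output is correct in stage $j$ is at most $2Q^{-1/8}$.

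*Proof.* The earlier stages determine which block is $\beta_j$. Condition on them and on all other blocks except $\beta_j$. The content $c^*$ of $\beta_j$ is then uniform on $\mathcal C^s$, and $t_j$ is a stopping time.

Let $P_c$ be the law of the transcript up to $t_j$ when $c^*=c$. Let $P_0$ be its law when the block's contribution is removed. Let $m_t(c)$ be that contribution to query $t$, which is linear in $c$, and let $\xi_t$ be the observation minus all the other terms of its mean. Then
$$\ell_c=\frac{dP_c}{dP_0}=\exp\Big(R^{-2}\sum_{t\le t_j}\big(m_t(c)\xi_t-\tfrac12m_t(c)^2\big)\Big).$$
The posterior $\mu(c)\propto\ell_c$ therefore has quadratic superlevel sets.

There are at most $2h$ touches up to time $t_j$, so $R^{-2}\sum_tm_t(c)^2\le\frac14\ln Q$. Hence $\ell_c^2\le Q^{1/4}\ell_{2c}$, where $\ell_{2c}$ is the likelihood ratio for the doubled contribution. It follows that $\mathbb E_0\ell_c^2\le Q^{1/4}$.

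At most $Q^{1/2}$ of the events $\mathcal E_c=\{\mu(c)>Q^{-1/2}\}$ occur simultaneously. Two uses of Cauchy–Schwarz give
$$\Pr[\mu(c^*)>Q^{-1/2}]=\frac1Q\sum_cP_c(\mathcal E_c)\le Q^{1/8}\Big(\frac1Q\sum_cP_0(\mathcal E_c)\Big)^{1/2}\le Q^{-1/8}. \tag{5}$$
A guess of $c^*$ made at time $t_j$ is thus correct with probability at most $Q^{-1/8}+Q^{-1/2}$. This proves the second claim.

For the first, apply Lemma 8 with $\omega$ the route before stage $j$ and $\mathcal H$ the heavy set at time $t_j$. Then $Z_j=Z(c^*)$, and for every transcript,
$$\sum_c\min\{\mu(c),Q^{-1/2}\}\,Z(c)=\int_0^{Q^{-1/2}}\sum_{c:\mu(c)>a}Z(c)\,da\le\frac1{25}+Q^{-1/4}.$$
Together with (5), (4) and $Z_j\le r$, this gives $\mathbb EZ_j\le\frac1{25}+Q^{-1/4}+rQ^{-1/8}\le\frac1{20}$. ∎

By Markov's inequality, $\sum_jZ_j<r/2$ with probability at least $0.9$. We claim that on this event some $\beta_j$ receives fewer than $2h$ touches.

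Suppose not. Put $j_1=1$ and $j_{i+1}=j_i+Z_{j_i}+1$, and let $j_m$ be the last term that is at most $r$. Then $m+\sum_iZ_{j_i}=r$, so $m>r/2$.

For $i<m$, the block $\beta_{j_{i+1}}$ is not heavy at time $t_{j_i}$. Hence $t_{j_{i+1}}\ge t_{j_i}+h$. Also $t_1\ge h$. This gives $N\ge t_{j_m}\ge mh>hr/2$, a contradiction.

By the claim and the second part of Lemma 9, the algorithm succeeds with probability at most $0.1+2rQ^{-1/8}\le0.2$.

This bound extends to randomized algorithms by fixing their coins, and to algorithms with at most $N$ queries by padding. An algorithm that succeeds with probability $3/4$ must therefore exceed $N$ queries with probability at least $1/2$. Its expected cost is $\Omega(hr)=\Omega(T\Gamma)$.

Finally, take any table and change the codeword in cell $(k,p_k)$. This changes the greedy sequence, and it changes the mean of every query by at most $4\zeta$. By Lemma 11(e), the expected cost at every $w\in\mathcal V$ is at least
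$$\frac{R^2}{8\zeta^2}\ln\frac1{2.4\delta}=\Omega\big(T\ln\tfrac1\delta\big).$$
Averaging the two bounds proves the theorem. ∎

## C Technical Lemmas and Details

**Lemma 10.** Let $g_0$ be monotone submodular on $n$ elements, and let $G:2^U\to[-1,1]$ be arbitrary. Then $2|S|(2n+1-|S|)+g_0(S)+G(S)$ is monotone submodular.

*Proof.* The first term has marginal gain $4(n-|S|)$. This is at least 4, and it drops by at least 4 whenever $S$ grows. Every marginal gain of $G$ lies in $[-2,2]$. ∎

**Lemma 11 (known results).**

(a) (Kiefer and Wolfowitz, 1960.) If a finite set $\mathcal X$ spans $\mathbb R^d$, there is a probability vector $\pi$ on $\mathcal X$ with $x^\top A(\pi)^{-1}x\le dR^2$ for all $x\in\mathcal X$.

(b) (Hedge; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2.) Suppose $M$ experts receive arbitrary gains in an interval of length $b$ for $K$ steps. Suitably tuned exponential weights earn a total weighted gain within $b\sqrt{(K/2)\ln M}$ of the best expert's total.

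(c) (Azuma–Hoeffding.) Suppose each of $K$ adapted variables lies, given the past, in an interval of length 2. Their sum exceeds the sum of their conditional means by $t$ with probability at most $e^{-t^2/(2K)}$. The same bound holds for the lower tail.

(d) (Fan, 1953.) Consider a family of concave, upper semicontinuous functions on a compact convex set. If every finite convex combination of them has maximum at least $c$, then at some point all of them are at least $c$.

(e) (Kaufmann et al., 2016, Lemma 1.) Let the noise be $N(0,R^2)$ and let $\delta<\frac12$. Let $\nu$ be the expected sample counts under $w$ at a stopping time. If an event determined by that time has probability at least $1-\delta$ under $w$ and at most $\delta$ under $w'$, then $\frac12\|w-w'\|^2_{A(\nu)}\ge\ln\frac1{2.4\delta}$.

(f) (Devroye et al., 1996, Chapter 13.) The positivity sets of an $m$-dimensional vector space of real functions cut out at most $(Q+1)^m$ subsets of any $Q$ points.
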